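\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\Alg}{\mathcal{A}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}

\title{Which Predictive Fibers Survive Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent state can be corrected exactly only along its predictive fibers, the sets of states with identical futures. In a deterministic model these can be the level sets of any map. Correctors, however, are meant for models with noise in every step. We ask what shapes the fibers can have when that noise is part of the future. The answer is a rigidity theorem for a statistic $T$ of a Gaussian vector with unknown mean. If $T$ is analytic and o-minimally definable, as tanh and softmax networks are, then the generic rank of its Fisher information is at least that of its Jacobian. Equality holds exactly when $T$ is \emph{round}: it factors, without loss of rank, through an algebra of polynomials that contains the squared distance to an affine subspace and is closed under the Laplacian.

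Consequently, a prediction head of this kind that determines the law of its own next value must be round. This holds at any single noise level and for any update that is somewhere a local diffeomorphism, and every round geometry occurs. If the head has constant rank, its fibers are flat and an orthogonal projection is an optimal corrector. For saturating networks, the full predictive map for tests with restarts is round and attains its rank at depth $d-1$, where $d$ is the hidden dimension. For a noisy tanh network with invertible recurrent weights, that rank is the number of neurons with a path to the readout, although it can be $1$ when the noise is switched off.
\end{abstract}

\section{Introduction}

A noisy recurrent model evolves by
\begin{equation}\label{eq:model}
 h_{t+1}=F_{x_t}(h_t)+\sigma Z_t,\qquad Z_t\sim N(0,I_d)\ \text{independent},\quad\sigma>0,
\end{equation}
and reports predictions through a head $T:\R^d\to\R^m$. A head of rank $k$ ignores $d-k$ directions at a typical state, and one would like to delete them. The deletion is harmless only if later predictions ignore those directions too, after the noise has acted.

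Zhang and Xu \citep{zx} call a set of states with a common future a \emph{predictive fiber}. They bound the number of directions that an exact corrector can remove by the dimension of the fiber, and they test correctors that preserve declared heads under hidden noise. Their theory takes the fibers as given. Without noise there is indeed no restriction on their shape: for the identity update, the level sets of any head are the fibers.

We ask which fibers remain possible in \eqref{eq:model}. For a diffusion, It\^o's formula gives an immediate constraint, since the matrix $DT\,DT^\top$ must be a function of $T$. A recurrent network offers no small-time limit. Its noise level is fixed, one step averages the head over all of $\R^d$, and a nonlinear update acts between successive perturbations. One might therefore expect a well-chosen update to compensate for the blur. We show that it cannot. The paper proves:
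\begin{itemize}
\item a rank inequality for statistics of a Gaussian vector, with a classification of its equality cases (Theorem~\ref{thm:rigid});
\item that a head which determines its own future has round fibers, and flat fibers if its rank is constant (Theorem~\ref{thm:complete} and Corollary~\ref{cor:flat});
\item roundness of the full predictive map of a saturating network for tests with restarts, with a depth bound (Theorem~\ref{thm:saturating}); and
\item an exact formula for the corresponding predictive dimension of a noisy tanh network (Theorem~\ref{thm:tanh}).
\end{itemize}

\section{The Geometry of Noisy Forgetting}

For a family $\mathcal F$ of real-analytic functions on $\R^d$, let $\rk\mathcal F$ be the maximum over $h$ of $\dim\Span\{\nabla f(h):f\in\mathcal F\}$. A map is identified with the family of its coordinates. Points attaining the maximum are \emph{regular}. We use two standard facts throughout. Regular points form a dense open set, so a rank bound on a nonempty open set holds everywhere. Near a regular point, a $C^1$ function is constant on the level sets of $\mathcal F$ exactly when its gradient lies in the above span.

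A map on $\R^d$ is \emph{tame} if it is real analytic and definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \citep{vdm}. Finite compositions of polynomials, tanh, sigmoid, softplus and softmax are tame. A \emph{leaf} of $T$ is a connected component of the set of regular points in one level set. An analytic function $f$ is \emph{basic} if it is constant on every leaf, or equivalently if $\rk(T,f)=\rk T$.

For bounded $f$ put $Pf(u)=\E f(u+\sigma Z)$, which is analytic in $u$. The \emph{noisy rank} of $T$ is
\[
 \ell(T)=\rk\{P(a\circ T):a:\R^m\to\R\text{ bounded and continuous}\}.
\]
It counts the parameters on which the law of $T(u+\sigma Z)$ depends. Because $\nabla Pf(u)=\sigma^{-1}\E[Zf(u+\sigma Z)]$, it is also the maximal rank of the Fisher information $\sigma^{-2}\operatorname{Cov}\E[Z\mid T(u+\sigma Z)]$.

\begin{definition}[Round structure]
Fix $c\in\R^d$ and a subspace $V$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $q(h)=|\Pi(h-c)|^2$. A \emph{round structure} is a unital algebra $\Poly$ of polynomials in $\Pi(h-c)$ with $q\in\Poly$ and $\Delta\Poly\subseteq\Poly$. Its \emph{cells} are the common level sets of its members. An analytic family is \emph{round} if its members are constant on the cells of a round structure of the same rank.
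\end{definition}

On $V^\perp$ these are the Laplacian algebras of Mendes and Radeschi \citep{mr}. Linear maps are round. So are $q$ itself and the invariant polynomials of a compact group of orthogonal transformations. There are also round structures whose cells are not group orbits \citep{fkm,mr}.

\begin{lemma}[Noise respects cells]\label{lem:cells}
The cells of a round structure are the level sets of a finite tuple $p$ of its members. If $f$ is bounded, continuous and constant on cells, then so is $Pf$.
\end{lemma}

\begin{proof}
Apply Hilbert's basis theorem to the ideal generated by all differences $g(h)-g(h')$, $g\in\Poly$. This gives $p$, and we include $q$ in it. By Pizzetti's formula, the mean of a polynomial $g$ over the sphere of radius $\rho$ about $h$ is a finite sum $\sum_j\beta_j\rho^{2j}\Delta^jg(h)$, with $\beta_j$ depending only on $j$ and $d$. Let $h,h'$ lie in one cell and let $\theta$ be a uniform unit vector. The bounded random vectors $p(h+\rho\theta)$ and $p(h'+\rho\theta)$ then have equal moments, hence equal laws. Mixing over $\rho$ shows that $p(h+\sigma Z)$ and $p(h'+\sigma Z)$ have equal laws. Finally, $p$ is proper on $V^\perp$, so $f$ is a continuous function of $p$.
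\end{proof}

Our main theorem says that this mechanism is the only one.

\begin{theorem}[Gaussian rigidity]\label{thm:rigid}
For every tame $T:\R^d\to\R^m$ and every $\sigma>0$,
\[
 \ell(T)\ge\rk T,
\]
with equality if and only if $T$ is round. In that case the leaves are mutually equidistant, and each is the product of one fixed subspace $V$ with a compact submanifold of a sphere in $V^\perp$. These spheres are concentric.
\end{theorem}

In particular, equality at one noise level implies equality at all of them. The proof has an analytic half and a geometric half.

\begin{proposition}[One noisy step reveals the metric]\label{prop:analytic}
If $T$ is tame and $\varphi$ is a polynomial of degree at most two in $T$, then $\rk(T,|\nabla\varphi|^2)\le\ell(T)$.
\end{proposition}

\begin{proposition}[A basic metric forces roundness]\label{prop:geometric}
Let $T$ be tame, and suppose that all entries of $DT\,DT^\top$ are basic. Then there is a round structure of rank $\rk T$ such that an analytic function is basic if and only if it is constant on cells. The leaves have the form stated in Theorem~\ref{thm:rigid}.
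\end{proposition}

Both are proved in Appendix~\ref{app:proofs}. The idea behind the first is to probe the head with $e^{i\lambda\varphi}$ and to continue the Gaussian mean to the complex value $-i\lambda\omega$. As $\lambda\to\infty$, the Gaussian integral concentrates where $\nabla\varphi=\omega$, so high frequency takes the place of small noise. The Fisher rank then confines an extreme point of this set, as $\varphi$ varies, to an affine space of dimension at most $\ell(T)$ that contains the direction $\omega$.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Proposition~\ref{prop:analytic} gives the inequality. If equality holds, it also shows that $|\nabla\varphi|^2$ is basic for all $\varphi$ linear in $T$. By polarization Proposition~\ref{prop:geometric} applies, and $T$ is round. Conversely, if $T$ is round, Lemma~\ref{lem:cells} makes every $P(a\circ T)$ constant on cells. Hence $\ell(T)\le\rk\Poly=\rk T$.
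\end{proof}

\subsection{The Flat--Curved Boundary}

\begin{corollary}[Curved fibers require a singularity]\label{cor:flat}
Let $T$ be tame and round, of rank $k$.
\begin{enumerate}
\item If $DT$ has rank $k$ everywhere, then $T=T\circ\Pi$ for an orthogonal projection $\Pi$ of rank $k$.
\item If $k=1$, then $T$ is a function of one linear functional or of the distance to one affine subspace.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the structure from Proposition~\ref{prop:geometric}, for which $q$ is basic and $V\subseteq\ker DT$. In the first case $c$ is regular. Its leaf has dimension $d-k$ and lies in $\{q=0\}=c+V$, so $\dim V=d-k$. In the second case every $\nabla T_i$ is a multiple of $\nabla q$ wherever $q>0$. If $\dim V^\perp\ge2$, the level sets of $q$ are connected, so $T$ is a function of $q$. Otherwise $\dim V^\perp=1$.
\end{proof}

\section{Exact Correction in Noisy Recurrent Models}

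\subsection{Complete Heads}

\begin{definition}[Complete head]
A head $T$ is \emph{complete} on $D\subseteq\R^d$ for an update $F$ if, for $h\in D$, the law of $T(F(h)+\sigma Z)$ depends only on $T(h)$.
\end{definition}

Take the future tests to be the bounded functions of $(T(h_t))_{t\ge0}$ under prescribed inputs. The level sets of $T$ are then the predictive fibers precisely when $T$ is complete on $\R^d$ for every input, since $T(h_t)$ is in that case a controlled Markov chain. Completeness is thus the condition under which every head-preserving corrector is exact.

\begin{theorem}[Complete heads are round]\label{thm:complete}
Let $T$ be tame of rank $k$. Let $F:\R^d\to\R^d$ be $C^1$ with nonsingular Jacobian on a nonempty open set $D$. Each of the following conditions implies that $T$ is round on all of $\R^d$:
\begin{enumerate}
\item $T$ is complete on $D$;
\item there is a $C^1$ map $Q:D\to\R^d$ with $\operatorname{rank}DQ\le k$ such that $T(F(Q(h))+\sigma Z)$ and $T(F(h)+\sigma Z)$ have the same law for all $h\in D$.
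\end{enumerate}
Conversely, the cells of any round structure are the level sets of a bounded tame head that is complete on $\R^d$, at every noise level, for a bounded tame update with everywhere nonsingular Jacobian.
\end{theorem}

\begin{proof}
On $D$, all functions $P(a\circ T)\circ F$ are constant on the level sets of $T$, or of $Q$. Near a point where that map has maximal rank, their gradients span at most $k$ dimensions. Since $F$ is a local diffeomorphism, $\ell(T)\le k$, and Theorem~\ref{thm:rigid} applies.

For the converse, write $h=c+y+v$ with $y\in V^\perp$ and $v\in V$. The identity
\[
 \Delta(qg)-q\Delta g=2(\dim V^\perp)\,g+4\,y\cdot\nabla g
\]
shows that $\Poly$ is closed under $y\cdot\nabla$, so it is spanned by homogeneous polynomials in $y$. Therefore
\[
 F(h)=c+\frac{y}{\sqrt{1+|y|^2}}+\frac{v}{\sqrt{1+|v|^2}}
\]
maps cells into cells. By Lemma~\ref{lem:cells}, the coordinatewise sigmoid of $p$ is a complete head.
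\end{proof}

Nothing else is required of the update, which may be a GRU, an LSTM or a ReLU cell. Suppose that a complete head has constant rank $k$, so that the submersion hypothesis of \citep[Theorem~1]{zx} holds at every state. Corollary~\ref{cor:flat} then shows that their bound of $d-k$ removable directions is attained globally by a linear, nonexpansive corrector.

If instead the head is not round, every open set $D$ as above contains two states with equal heads that some one-step probe separates, say by $\delta_0>0$. Once that probe is in the audit bank, the separation margin of \citep{zx} for the head on $D$ is zero at every tolerance $\delta\le\delta_0$.

\subsection{The Predictive Quotient of a Saturating Network}

A readout $R:\R^d\to[0,1]^m$ need not be complete. To describe its predictive quotient we allow a test to restart from a state it has reached, as in probabilistic testing \citep{ls}. A \emph{restart test} is built in finitely many stages from three operations: draw a bit with mean $R_i(h)$; apply an input, take one step of \eqref{eq:model}, and run a test; or run two tests independently from the current state and multiply their outcomes. Its depth is the largest number of steps on a branch. Together with the constants, the means of tests of depth at most $n$ span an algebra $\Alg_n$, where
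\[
 \Alg_0=\R[R_1,\ldots,R_m],\qquad
 \Alg_{n+1}=\Alg_n\big[(Pf)\circ F_x:f\in\Alg_n,\ x\text{ an input}\big].
\]
The predictive fibers are the level sets of $\Alg=\bigcup_n\Alg_n$, and the predictive dimension is $\rk\Alg$.

\begin{theorem}[Round predictive quotient]\label{thm:saturating}
Let $R$ be tame. Suppose that each $F_x$ is tame and bounded, and has nonsingular Jacobian somewhere. Then $\Alg$ is round and $\rk\Alg=\rk\Alg_{d-1}$.
\end{theorem}

\begin{proof}
Assume that $R$ is nonconstant, the other case being trivial. Every member of $\Alg$ is bounded and tame, because the analytic function $Pf$ is evaluated only on the bounded range of $F_x$. The ranks of the $\Alg_n$ are nondecreasing and lie between $1$ and $d$, so $\rk\Alg_n=\rk\Alg_{n+1}=k$ for some $n\le d-1$. Choose a finite tuple $T$ in $\Alg_n$ of rank $k$. All members of $\Alg_{n+1}$ are basic for $T$.

Let $\mathcal G=\{P(a\circ T):a\text{ a polynomial}\}$. Since $T$ is bounded and $|\nabla Pf|\le\|f\|_\infty/\sigma$, the Weierstrass theorem gives $\rk\mathcal G=\ell(T)$. Moreover $\mathcal G\circ F_x\subseteq\Alg_{n+1}$, so $\ell(T)\le k$. By the proof of Theorem~\ref{thm:rigid}, $\ell(T)=k$ and Proposition~\ref{prop:geometric} applies. Lemma~\ref{lem:cells} now shows that $P$ preserves bounded basic functions.

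Composition with $F_x$ also preserves basic functions. Indeed, $\mathcal G$ is a basic family of rank $k$, so on a dense open set its gradients span the gradient of any basic $g$. The preimage of that set under $F_x$ is open and nonempty. There $\nabla(g\circ F_x)$ lies in the span of the gradients of $\Alg_{n+1}$, so $g\circ F_x$ is basic. By induction all of $\Alg$ is basic. Hence it has rank $k$ and is constant on cells.
\end{proof}

\section{A Solved Architecture: Tanh Networks}

Let $F_x(h)=\tanh(Ah+b_x)$. The \emph{live} neurons form the smallest set that contains $i$ whenever $R$ depends on $h_i$, and whenever $A_{ji}\ne0$ for a live $j$.

\begin{theorem}[Only disconnected neurons can be forgotten]\label{thm:tanh}
If $A$ is invertible, $R$ is tame and $\sigma>0$, then $\rk\Alg$ equals the number of live neurons.
\end{theorem}

\begin{proof}
No test depends on the other neurons, which gives the upper bound. For the lower bound, assume that $R$ is nonconstant and keep $T$, $k$ and the round structure from the preceding proof. Choose $k$ members of $\Poly$ with generically independent gradients. Cramer's rule gives polynomial vector fields $X$ that span $\ker DT_h$ for generic $h$. They annihilate the basic function $q\circ F_x$. With $t_i=\tanh((Ah+b_x)_i)$, this reads
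\[
 \sum_i(AX)_i\,(1-t_i^2)\,\big(\Pi(t-c)\big)_i=0.
\]
Each $t_i$ is a M\"obius function of $e^{2(Ah)_i}$. Exponentials of distinct linear forms are linearly independent over polynomials, so $t_1,\ldots,t_d$ are algebraically independent over $\R(h)$. The coefficient of $t_i^3$ therefore vanishes: $\Pi_{ii}(AX)_i=0$.

Let $S$ be the span of those coordinate vectors $e_i$ with $\Pi_{ii}=0$, that is, with $e_i\in V$. For generic $h$ we have shown
\[
 A(\ker DT_h)\subseteq S\subseteq V\subseteq\ker DT_h.
\]
Since $A$ is invertible, these four spaces coincide. Thus $S$ is an $A$-invariant coordinate subspace of dimension $d-k$ along which $R$ is constant. None of its neurons is live, so at most $k$ neurons are live.
\end{proof}

No genericity is assumed, and the conclusion is false without noise. Take $A=I/2$ and $b_x=0$, so that each coordinate is updated by $f(s)=\tanh(s/2)$. Koenigs' linearization theorem gives an analytic $\kappa$ near $0$ with $\kappa\circ f=\kappa/2$ and $\kappa'(0)=1$. For large $n$, the formula $\kappa=2^n\kappa\circ f^{\circ n}$ extends it to a tame function on $\R$. Let $R$ be the sigmoid of $\sum_i\kappa(h_i)$. At $\sigma=0$ this sum is halved at each step, so the predictive dimension is $1$. All neurons are live, so at every $\sigma>0$ it is $d$.

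\section{Discussion and Related Work}

The closest results concern continuous time. Watson \citep{watson} showed that maps commuting with the Laplacian are harmonic Riemannian submersions, and the corresponding Markov factors of Brownian motion and other diffusions are studied in \citep{pr,ell}. Mo \citep{mo} uses the It\^o covariance of a decoder to analyze diffusion in recurrent memory. In those settings the generator supplies the condition on $DT\,DT^\top$. Proposition~\ref{prop:analytic}, the main new ingredient here, recovers that condition from a dimension count for a single Gaussian step. It assumes no relation between the level sets of $T$ and those of its law, which is why an arbitrary nonlinear update can be inserted.

In statistics, a function of the parameters is verifiable in Linnik's sense if some nontrivial test has power depending only on it. Palamodov \citep{pal67,pal68} studied this property for normal families, and the idea of complexifying the parameters appears in \citep{pal68}. Verifiability concerns one test at a time and admits arbitrary ellipsoids (see the last row of Table~\ref{tab:audit}). Theorem~\ref{thm:rigid} concerns all tests based on $T$.

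The geometric half has close precedents. Equidistant foliations of Euclidean space have an affine leaf \citep{gw,boltner}, their counterparts on spheres are algebraic \citep{lr}, and the latter correspond to maximal Laplacian algebras \citep{mr}. Lemma~\ref{lem:basic} below adapts the standard equifocality argument \citep[Proposition~1.21]{boltner}; see also \citep{lw}. We give a direct proof because we start with no information about singular fibers, and because tameness must be used to exclude screw motions. Finally, invariant coordinate subspaces appear in the observability criterion of Albertini and Sontag \citep{as} for deterministic networks with linear outputs and nondegenerate input weights. In Theorem~\ref{thm:tanh} the readout may be nonlinear and there is no condition on the inputs.

The results have four limitations. They concern exact preservation of the noisy model's law, so they neither bound $\delta_0$ from below nor restrict correctors that change this law on purpose. They determine the leaves, but a fiber may consist of several cells. They do not cover ReLU heads. For an incomplete readout they use restart tests, and tests without restarts may define a coarser quotient that we do not classify.

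\section{Conclusion}

A single step of Gaussian noise imposes the Euclidean metric on the fibers of any tame head that remains sufficient for its own future. Apart from a linear subspace, such a head can discard only the position within an equidistant algebraic decomposition of concentric spheres. \emph{The fibers that survive noise are flat or round.}

\section*{Impact Statement}
This work is theoretical and reports no experiments. It indicates that a corrector validated on noise-free dynamics should be audited again with the deployment noise included.

\appendix
\section{Proofs and Technical Details}\label{app:proofs}

Rescaling the state, we take $\sigma=1$. Both propositions are trivial for constant $T$, so assume $k=\rk T\ge1$. Write $N_h=\Span_i\nabla T_i(h)$, and let $\gamma$ be the standard Gaussian density.

We use the following properties of definable sets and maps \citep[Section~4]{vdm}. The members of a definable family have a uniformly bounded number of connected components, each definable. Outside a definable subset of smaller dimension, a definable set is locally a $C^2$ submanifold and a definable map on it is $C^1$. A definable $C^1$ map with derivative of rank at most $s$ on a definable set sends that set to one of dimension at most $s$. An unbounded definable set contains a definable curve tending to infinity. A definable function of one variable is eventually monotone and $C^1$.

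\subsection{Critical sets of the probe phases}

Let $\Xi$ be the finite-dimensional space of polynomials of degree at most two in $T$, viewed as functions on $\R^d$. Let $r$ be the largest rank of $\nabla^2\varphi(h)$ over $\varphi\in\Xi$ and $h\in\R^d$. We must allow $r<d$.

\begin{lemma}\label{lem:critical}
\begin{enumerate}
\item[(a)] If $\varphi\in\Xi$ and $\nabla^2\varphi(h)$ has rank $r$, then $N_h\subseteq\im\nabla^2\varphi(h)$.
\item[(b)] There are an open ball $U\subset\Xi$, an open set $O\subset\R^d\setminus\{0\}$, an integer $n_0$, and a $C^2$ Lipschitz graph $C\subseteq O$ over an $r$-dimensional ball with the following properties. Write $E_\omega$ and $V_\omega$ for the tangent and normal spaces of $C$ at $\omega$. For all $\varphi\in U$ and $\omega\in C$,
\[
 \nabla\varphi(\R^d)\cap O=C,\qquad
 \{h:\nabla\varphi(h)=\omega\}=Y(\omega,\varphi)+V_\omega,
\]
where $Y(\omega,\varphi)\subset E_\omega$ has between $1$ and $n_0$ elements. On the last set, $\ker\nabla^2\varphi=V_\omega$. The lexicographically largest element $y^*(\omega,\varphi)$ of $Y(\omega,\varphi)$ is $C^1$ on $C\times U$.
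\item[(c)] The set $\Sigma=\{(y^*(\omega,\varphi)+v,\varphi):\omega\in C,\ \varphi\in U,\ v\in V_\omega\}$ is open in $\R^d\times\Xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $H=\nabla^2\varphi(h)$ and $B=DT_h^\top DT_h$. The function $\varphi+\frac t2|T-T(h)|^2$ belongs to $\Xi$ and has Hessian $H+tB$ at $h$. The $(r+1)$-minors of $H+tB$ vanish for real $t$, hence also at $t=i$. If $(H+iB)w=0$, the imaginary part of $w^*(H+iB)w=0$ gives $Bw=0$, and then $Hw=0$. So $\ker H\cap\ker B$ has dimension at least $d-r=\dim\ker H$. Thus $\ker H\subseteq\ker B=N_h^\perp$.

(b) The Hessian has rank $r$ on a dense open subset of $\R^d\times\Xi$; in particular $r\ge k\ge1$ by (a). The derivative of $(h,\varphi)\mapsto\nabla\varphi(h)$ has image $\im\nabla^2\varphi(h)+N_h$. By (a) it has rank $r$ on that dense set, and so at most $r$ everywhere. The image $G$ of this map is therefore definable of dimension $r$.

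The map $(h,\varphi)\mapsto(\nabla\varphi(h),\varphi)$ has rank $\operatorname{rank}\nabla^2\varphi(h)+\dim\Xi$, so its image has dimension $r+\dim\Xi$. Delete from this image all values taken at points where the Hessian has rank less than $r$. Also delete all pairs $(\omega,\varphi)$ with $\omega=0$, or with $G$ not an $r$-dimensional $C^2$ submanifold near $\omega$. The deleted set has smaller dimension. What remains contains a product $C\times U$, with $C=G\cap O$ a small graph.

Fix $(\omega,\varphi)\in C\times U$. At each solution of $\nabla\varphi(h)=\omega$ the Hessian has rank $r$, and $\nabla\varphi$ maps a neighborhood into $C$. Hence the Hessian has image $E_\omega$ and kernel $V_\omega$. The solution set is thus a nonempty closed submanifold whose tangent space is everywhere $V_\omega$. Each of its components is open and closed in a translate of $V_\omega$, so equals that translate. Definability bounds the number of components, and makes $y^*$ of class $C^1$ after $C$, $O$ and $U$ are shrunk.

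(c) The parametrization of $\Sigma$ is continuous, and it is injective because $\omega=\nabla\varphi(h)$. Its domain is a manifold of dimension $d+\dim\Xi$. Apply invariance of domain.
\end{proof}

\subsection{Stationary phase on average}

We have no bounds on the derivatives of $T$ at infinity, so stationary phase cannot be applied directly on $\R^d$. Averaging over $\omega$ lets Plancherel's theorem control the tails.

\begin{lemma}\label{lem:phase}
Given finitely many $\varphi_j\in U$, define
\[
 M_{j,\lambda}(z)=\int_{\R^d}e^{i\lambda\varphi_j(h)}e^{z\cdot h}\gamma(h)\,dh,\qquad z\in\CC^d.
\]
For almost every $\omega\in C$ there is a sequence $\lambda\to\infty$ along which, for every $j$, the functions $(\lambda/2\pi)^{r/2}M_{j,\lambda}(\zeta-i\lambda\omega)$ converge locally uniformly in $\zeta\in\CC^d$. The limits $\Lambda_j$ satisfy
\begin{equation}\label{eq:limit}
 \Lambda_j(\zeta)=\sum_{y\in Y(\omega,\varphi_j)}c_{j,y}\,e^{\zeta\cdot y}\quad\text{for }\zeta\in E_\omega,\qquad\text{with all }c_{j,y}\ne0.
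\end{equation}
\end{lemma}

\begin{proof}
Fix $\varphi\in U$. Let $J(h)$ be the absolute value of the product of the nonzero eigenvalues of $\nabla^2\varphi(h)$. The signature $s_y$ of this Hessian is constant on $y+V_\omega$, because its rank is. For an amplitude $b$ define
\begin{align*}
 I_\lambda b(\omega,\zeta)&=(\lambda/2\pi)^{r/2}\int_{\R^d}e^{i\lambda(\varphi(h)-\omega\cdot h)}e^{\zeta\cdot h}b(h)\,dh,\\
 S_\lambda b(\omega,\zeta)&=\sum_{y\in Y(\omega,\varphi)}e^{i\lambda(\varphi(y)-\omega\cdot y)+i\pi s_y/4}\int_{y+V_\omega}e^{\zeta\cdot h}\,b\,J^{-1/2}.
\end{align*}
Integrals over submanifolds use the induced volume. Put $\|b\|_*^2=\int|b|^2e^{|h|^2/2}dh$, so that $\|\gamma\|_*<\infty$. Let $B_\rho$ be the ball of radius $\rho$ about $0$ in $\CC^d$. Below, $K$ denotes constants independent of $\lambda$ and $b$. We claim that
\begin{equation}\label{eq:uniform}
 \|I_\lambda b\|_{L^2(C\times B_\rho)}+\|S_\lambda b\|_{L^2(C\times B_\rho)}\le K\|b\|_*.
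\end{equation}

For the first term write $\zeta=\alpha+i\beta$ and $g_\alpha=e^{i\lambda\varphi+\alpha\cdot h}b$. Then $I_\lambda b=(\lambda/2\pi)^{r/2}\widehat g_\alpha(\lambda\omega-\beta)$, and
\[
 \int_C\int_{|\beta|\le\rho}\lambda^r|\widehat g_\alpha(\lambda\omega-\beta)|^2\,d\beta\,d\omega
 =\int_{\R^d}|\widehat g_\alpha(w)|^2\,\lambda^r\operatorname{vol}\{\omega\in C:|\lambda\omega-w|\le\rho\}\,dw.
\]
Since $C$ is a Lipschitz graph, the volume is at most $K\lambda^{-r}$. Plancherel's theorem bounds the right side by $K\|g_\alpha\|_2^2\le Ke^{2\rho^2}\|b\|_*^2$. Integrate over $|\alpha|\le\rho$.

For the second term, the integrals of $e^{2\rho|h|-|h|^2/2}$ over affine subspaces are uniformly bounded. By Cauchy--Schwarz, for $\zeta\in B_\rho$,
\[
 |S_\lambda b|^2\le\Big(\int_{\{\nabla\varphi=\omega\}}e^{\rho|h|}|b|J^{-1/2}\Big)^2
 \le Kn_0\int_{\{\nabla\varphi=\omega\}}|b|^2e^{|h|^2/2}J^{-1}.
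\]
The submersion $\nabla\varphi:(\nabla\varphi)^{-1}(O)\to C$ has Jacobian $J$. By the coarea formula, the integral of the right side over $C$ is at most $Kn_0\|b\|_*^2$. This proves \eqref{eq:uniform}. It also shows that, for almost every $\omega$, the integrals in $S_\lambda\gamma$ converge absolutely and are entire in $\zeta$.

Now let $b\in C_c^\infty$ and fix $\omega$. Away from $Y(\omega,\varphi)+V_\omega$ the phase is nonstationary. Near $y+V_\omega$, each slice parallel to $E_\omega$ has one nondegenerate critical point. Stationary phase with parameters \citep[Theorems~7.7.1 and~7.7.6]{hor} gives $I_\lambda b-S_\lambda b\to0$ uniformly on $B_\rho$.

Put $\epsilon_\lambda(\omega;b)=\|(I_\lambda b-S_\lambda b)(\omega,\cdot)\|_{L^2(B_\rho)}$. For $b\in C_c^\infty$,
\[
 \epsilon_\lambda(\omega;\gamma)\le\epsilon_\lambda(\omega;b)+\epsilon_\lambda(\omega;\gamma-b).
\]
The first term tends to zero pointwise on $C$, which has finite volume. By \eqref{eq:uniform} and density, $b$ can be chosen to make the second arbitrarily small in $L^2(C)$, uniformly in $\lambda$. Thus $\epsilon_\lambda(\cdot\,;\gamma)\to0$ in measure. A diagonal subsequence gives convergence almost everywhere, for all integers $\rho$ and all the $\varphi_j$. For entire functions, local $L^2$ convergence implies locally uniform convergence.

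Fix such an $\omega$, and pass to a further subsequence along which the finitely many unimodular factors in $S_\lambda\gamma$ converge. For $\zeta\in E_\omega$ we have $e^{\zeta\cdot h}=e^{\zeta\cdot y}$ on $y+V_\omega$. This gives \eqref{eq:limit}, with $|c_{j,y}|=\int_{y+V_\omega}\gamma J^{-1/2}>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:analytic}}

Let $\ell=\ell(T)$ and take any $\varphi_0,\ldots,\varphi_\ell\in U$. For real $z$,
\[
 P(e^{i\lambda\varphi_j})(z)=e^{-z\cdot z/2}M_{j,\lambda}(z).
\]
The real and imaginary parts of $e^{i\lambda\varphi_j}$ are bounded continuous functions of $T$. The $\ell+1$ vectors $\nabla M_{j,\lambda}(z)-zM_{j,\lambda}(z)$ are therefore linearly dependent over $\CC$. In the exterior algebra of $\CC\oplus\CC^d$, this says
\[
 (1,z)\wedge\bigwedge_{j=0}^{\ell}\big(M_{j,\lambda}(z),\nabla M_{j,\lambda}(z)\big)=0.
\]
The left side is entire, so the identity holds for all $z\in\CC^d$.

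Substitute $z=\zeta-i\lambda\omega$. Divide the first factor by $-i\lambda$ and multiply each other factor by $(\lambda/2\pi)^{r/2}$. Derivatives of entire functions converge along with the functions, so Lemma~\ref{lem:phase} gives, for almost every $\omega$,
\[
 (0,\omega)\wedge\bigwedge_{j=0}^{\ell}\big(\Lambda_j(\zeta),\nabla\Lambda_j(\zeta)\big)=0.
\]
Lemma~\ref{lem:critical}(a) shows that $\omega\in E_\omega$. Take $\zeta\in E_\omega$, project the vector components onto $E_\omega\otimes\CC$, and expand using \eqref{eq:limit}:
\[
 \sum_{y_0,\ldots,y_\ell}\Big(\prod_jc_{j,y_j}\Big)e^{\zeta\cdot(y_0+\cdots+y_\ell)}\,(0,\omega)\wedge(1,y_0)\wedge\cdots\wedge(1,y_\ell)=0.
\]
Exponentials with distinct exponents are linearly independent. The lexicographically largest exponent arises only from the choice $y_j=y^*(\omega,\varphi_j)$, and its scalar coefficient is nonzero. Hence
\[
 \omega\wedge\bigwedge_{j=1}^{\ell}\big(y^*(\omega,\varphi_j)-y^*(\omega,\varphi_0)\big)=0.
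\]
By continuity this holds for every $\omega\in C$, and the $\varphi_j$ were arbitrary. Since $\omega\ne0$, the space
\[
 W_{\omega,\varphi}=\R\omega+\Span\{y^*(\omega,\psi)-y^*(\omega,\varphi):\psi\in U\}
\]
has dimension at most $\ell$ for all $(\omega,\varphi)\in C\times U$.

Let $h=y^*(\omega,\varphi)+v$ with $v\in V_\omega$, and put $H=\nabla^2\varphi(h)$. Differentiate $\nabla\varphi(y^*(\omega,\varphi)+v)=\omega$ with respect to $\varphi$ in the direction $T_i\in\Xi$. We obtain $H\dot y=-\nabla T_i(h)$ with $\dot y\in W_{\omega,\varphi}$. Also $H\omega=\frac12\nabla|\nabla\varphi|^2(h)$. So $HW_{\omega,\varphi}$ contains the gradients at $h$ of all the $T_i$ and of $|\nabla\varphi|^2$.

The $(\ell+1)$-minors of these gradients thus vanish on the nonempty open set $\Sigma$. They are analytic in $(h,\varphi)$, so they vanish on all of $\R^d\times\Xi$. \qed

\subsection{Proof of Proposition~\ref{prop:geometric}}

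The matrix $\Gamma=DT\,DT^\top$ is constant, of rank $k$, on each leaf and hence on its closure. So the closure consists of regular points, and the leaf is closed. It is also open in its level set. Every leaf is therefore a connected component of a level set of $T$, and is a closed definable submanifold with normal spaces $N_h$.

\begin{lemma}\label{lem:basic}
Let $f,g$ be basic, and put $\Psi_t(h)=h+t\nabla f(h)$.
\begin{enumerate}
\item[(a)] The functions $|\nabla f|^2$ and $g\circ\Psi_t$, $t\in\R$, are basic.
\item[(b)] If $\Psi_t(h)$ is regular, then $\nabla f(h)\in N_{\Psi_t(h)}$.
\item[(c)] The eigenvalues of $\nabla^2f$ are constant on leaves. In particular $\Delta f$ is basic.
\item[(d)] For a leaf $L'$, the function $\dist(\cdot,L')$ is constant on leaves. If $L'$ is compact, so is $h\mapsto\max_{y\in L'}|h-y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a), (b) Near a regular point choose $k$ coordinates $\bar T$ of $T$ with independent gradients, and a neighborhood in which their level sets are connected. There every basic function is a function of $\bar T$. In particular $\bar T$ is a Riemannian submersion for the base metric $(D\bar T\,D\bar T^\top)^{-1}$, and $\nabla f$ is the horizontal lift of a gradient field. A geodesic that starts horizontally stays horizontal and projects to a geodesic \citep{oneill}. This proves (a) and (b) near the chosen point for small $t$. Both assertions follow from the vanishing of $(k+1)$-minors that are analytic in $(h,t)$, so they hold globally.

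(c) Let $L_0$ be one level set of $\bar T$ in that neighborhood. By (a), $T\circ\Psi_t$ is a function of $\bar T$ there, so its rank is constant on $L_0$. This rank is $k$ at $t=0$, hence for all $t$ outside a countable set $\mathcal E$.

Fix $t\notin\mathcal E$ and let $h\in L_0$. Then $\Psi_t(h)$ is regular, and
\[
 \ker D\Psi_t(h)\subseteq\ker D(T\circ\Psi_t)(h)=N_h^\perp.
\]
Let $\eta=\Gamma(\Psi_t(h))^+\,\partial_t(T\circ\Psi_t)(h)$, where $+$ denotes the pseudoinverse. By (a), $\eta$ does not depend on $h\in L_0$. The matrix $DT^\top\Gamma^+DT$ is the orthogonal projection onto $N$, so (b) gives $\nabla f(h)=DT_{\Psi_t(h)}^\top\eta$. Thus $y\mapsto y-tDT_y^\top\eta$ is a smooth left inverse of $\Psi_t|_{L_0}$, and $D\Psi_t(h)$ is injective on $N_h^\perp$. We conclude that $D\Psi_t(h)=I+t\nabla^2f(h)$ is invertible.

On $L_0$ the ordered eigenvalues of $\nabla^2f$ are therefore continuous functions with values in the countable set $\{0\}\cup\{-1/t:t\in\mathcal E\}$. They are constant on $L_0$, and so on the whole leaf.

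(d) Let $h$ lie on a leaf $L$, and let $y\in L'$ be a nearest or a farthest point. Then $h-y\in N_y$, and (b), applied at $y$ to a linear function of $T$, gives $y-h\in N_h$. Write $y-h=\nabla f(h)$ with $f$ linear in $T$. By (a), $\Psi_1(L)$ is a connected subset of the level set through $y$, so it lies in $L'$. Moreover $\Psi_1$ moves all points of $L$ by the same distance. Every point of $L$ is thus at distance exactly $|h-y|$ from some point of $L'$. Since $h\in L$ was arbitrary, both claims follow.
\end{proof}

We now construct the round structure. Fix $\varphi\in U$ as in Lemma~\ref{lem:critical}; it is basic.

\paragraph{Step 1: the flat factor.}
If $f$ is basic, then $\nabla f\in\im\nabla^2\varphi$ wherever $\nabla^2\varphi$ has rank $r$. This holds at regular points by Lemma~\ref{lem:critical}(a), and at the others by continuity. So basic functions are constant on each affine space $y^*(\omega,\varphi)+V_\omega$. By Lemma~\ref{lem:basic}(c), this applies to the coefficients of the characteristic polynomial of $\nabla^2\varphi$.

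Take a $C^1$ curve $\omega(s)$ in $C$ and a $C^1$ field $v(s)\in V_{\omega(s)}$, and put $y(s)=y^*(\omega(s),\varphi)$. Differentiating $\nabla\varphi(y+\tau v)=\omega$ in $s$ gives
\[
 \nabla^2\varphi(y+\tau v)\,(\dot y+\tau\dot v)=\dot\omega\qquad\text{for all }\tau\in\R.
\]
This Hessian has kernel $V_\omega$ and spectrum independent of $\tau$. The $E_\omega$-component of $\dot y+\tau\dot v$ is therefore bounded in $\tau$, which forces $\dot v\in V_\omega$. Hence $V_\omega$ equals one fixed subspace $V$ throughout $C$.

By Lemma~\ref{lem:critical}(a), $V\subseteq\ker DT$ on the nonempty open set $(\nabla\varphi)^{-1}(O)$, and so everywhere. All basic functions and all leaves are invariant under translation by $V$. We restrict to $V^\perp$ from now on. There $\nabla^2\varphi$ is invertible on a nonempty open set.

\paragraph{Step 2: a compact leaf.}
Choose a leaf $L$ meeting that set. By Lemma~\ref{lem:basic}, both $|\nabla\varphi|$ and $\|(\nabla^2\varphi)^{-1}\|$ are finite constants on $L$. Suppose that $L$ contains a definable curve $h(s)$ tending to infinity. The curve $\omega(s)=\nabla\varphi(h(s))$ is bounded and definable. Its coordinates are eventually monotone, so its tail has finite length. Since $\dot h=(\nabla^2\varphi)^{-1}\dot\omega$, the tail of $h(s)$ has finite length too, a contradiction. Thus $L$ is compact.

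\paragraph{Step 3: the center.}
The function $\mu(h)=\max_{y\in L}|h-y|^2$ is constant on leaves by Lemma~\ref{lem:basic}(d). It is $|h|^2$ plus a convex function, so it has a unique minimizer $c$, and $\mu(h)\ge\mu(c)+|h-c|^2$. Take regular points $h_n\to c$, with leaves $L_n$. Every point of $L_n$ is within $(\mu(h_n)-\mu(c))^{1/2}$ of $c$. Consequently $|h-c|=\lim_n\dist(h,L_n)$, which is constant on leaves. So $q=|h-c|^2$ is basic. Together with Lemma~\ref{lem:basic}(d), this gives the stated form of the leaves.

\paragraph{Step 4: the algebra.}
Translate so that $c=0$, and let $\Poly$ be the algebra of basic polynomials. It contains $q$ and is closed under $\Delta$ by Lemma~\ref{lem:basic}(c), so it is a round structure. Each leaf lies in a cell, so analytic functions that are constant on cells are basic.

Conversely, let $g$ be basic. Lemma~\ref{lem:basic}(a) with $f=q/2$ shows that $h\mapsto g(sh)$ is basic for every real $s$. Differentiating at $s=0$ shows that every homogeneous Taylor term of $g$ lies in $\Poly$. If $h$ and $h'$ lie in one cell, the analytic function $s\mapsto g(sh)-g(sh')$ therefore has zero Taylor series, and $g(h)=g(h')$.

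In particular $T$ is constant on cells, so $\rk\Poly\ge k$. The reverse inequality holds because $\Poly$ consists of basic functions. \qed

\subsection{Audit of the hypotheses}

Table~\ref{tab:audit} shows that Theorem~\ref{thm:complete} fails if any one of four hypotheses is dropped.

\begin{table}[ht]
\centering\small
\caption{Counterexamples to Theorem~\ref{thm:complete} under weaker hypotheses.}\label{tab:audit}
\begin{tabular}{p{0.24\textwidth}p{0.68\textwidth}}
\toprule
Hypothesis dropped & Counterexample\\
\midrule
$\sigma>0$ & Every head is complete for $F=\mathrm{id}$.\\[3pt]
Nonsingular Jacobian & Every head is complete for an update that factors through it.\\[3pt]
Definability & The analytic head $T(h)=(h_2+ih_3)e^{-ih_1}$ on $\R^3$ has constant rank two and is not round. Its level sets are the helical orbits of a group of screw motions, so it is complete for $F=\mathrm{id}$.\\[3pt]
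Equality of whole laws & For $M\succ0$, take $T(h)=e^{-h^\top Mh}$ and $F(h)=(I+2\sigma^2M)^{1/2}h$. Then $\E\,T(F(h)+\sigma Z)$ is a constant multiple of $T(h)$. Yet $T$ is round only if $M$ is a multiple of $I$.\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
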